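# Certifying Confined Regions via Cycle Parity

Claude

*Autonomous unpublished manuscript*

## Abstract

A region of the feature space is *confined* when nobody in it can reach a favorable prediction. Lawless, Weng, Ustun and Udell certify confinement through a linear relaxation, which they justify under three assumptions on the actionability constraints. This work replaces all three with one weaker condition: every cycle in a graph of the constraints must be *even*. The condition can be tested in linear time, and it is the weakest sufficient condition that is preserved when terms are dropped from constraints. We then go beyond total unimodularity. For a class that includes every network of same-layer linkage constraints, we characterize the orientations for which the relaxation is always correct, and prove that recognizing them is coNP-complete. Finally, we show that any constraint pattern on which the relaxation fails generates instances that no polynomial-size family of linear programs can verify.

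## 1 Introduction

Classifiers in lending, hiring and sentencing can deny a person an outcome regardless of what that person does. Lawless et al. (2025) detect this by searching for boxes in which every individual has a fixed prediction. A box is confined when an integer program is infeasible. Their method proves infeasibility with Farkas certificates, and may need one for every assignment of the discrete variables.

Their main theorem reduces this number to one, by showing that the integer program can be replaced by its linear relaxation. Its assumptions exclude overlapping encodings, linkages between categorical features, and cycles of linkages. An auditor who has such constraints gets no guarantee, and an incorrect relaxation can hide a confined box.

This work shows that the relevant property is the parity of cycles. Our main contributions are:

1. We prove that the relaxation is exact whenever every cycle is even, with none of the three earlier assumptions. We give a converse and a linear-time test (Theorem 3.2).
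2. We use the direction of the inequalities to obtain a necessary and sufficient condition that also covers polytopes with fractional vertices. We determine the complexity of this condition (Theorem 3.5).
3. We prove that tree-like combinations of exact patterns are exact. Combinations of any one inexact pattern are NP-hard to verify and require superpolynomial linear programs (Theorem 3.6).

**Related Work.** Recourse under hard constraints was studied for individuals by Ustun et al. (2019) and Kothari et al. (2024). The closest result to ours is the theorem of Lawless et al. (2025), and we know of no later strengthening of it.

Our parity condition builds on the matrices without odd cycles of Commoner (1973), Yannakakis (1985) and Conforti and Rao (1987). Those results have one scalar variable per column. Here each feature has three dependent variables, and an even pattern can produce a matrix with odd cycles (Appendix A.3). If every constraint is imposed on all three variables, the matrix is a Kronecker product, and Fu et al. (2026) classify the regular products of binary matroids. We allow each term of each constraint to choose its own variable.

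Bader et al. (2018) exploit total unimodularity after fixing a projection of the solution, as one of our steps does. Hardness of integer programs of small treewidth is known (Jansen and Kratsch, 2015; Ganian and Ordyniak, 2018). Our lower bound adapts such reductions to an arbitrary inexact pattern.

## 2 Problem Statement

An individual $\mathbf x\in\mathbb Z^d$ takes an action $\mathbf a\in\mathbb Z^d$ and arrives at $\mathbf z=\mathbf x+\mathbf a$. The prediction is favorable if $\mathbf w^\top\mathbf z\ge\beta$. Feature $j$ has three *variables* $x_j,a_j,z_j$, one in each of the *layers* $x,a,z$. We regard variables as linear forms in the point $p=(\mathbf x,\mathbf a)\in\mathbb R^{2d}$.

**Actionability Constraints.** Every variable has finite integer lower and upper bounds, which include the box under audit. The remaining constraints are
$$L_i\le r_i(p)\le U_i,\qquad r_i=\sum_{j\in J_i}\pm v_{ij},\qquad v_{ij}\in\{x_j,a_j,z_j\}, \tag{1}$$
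with $L_i,U_i\in\mathbb Z$. We call $r_i$ a *row*, its summands *terms*, and the list of rows a *pattern*.

This format includes all linear recourse constraints of Lawless et al. A $K$-hot constraint is a row, and a *linkage* $v_j\le v_k$ is the row $v_j-v_k$ with upper bound zero. A linkage is *aligned* if its two variables lie in the same layer. Thermometer encodings and causal constraints $a_j\le a_k$ are aligned.

**Verification with Relaxations.** Let $P$ be the polytope defined by the bounds and (1). The *Region Recourse Existence Problem* (REP) asks whether $P$ has an integer point with $\mathbf w^\top\mathbf z\ge\beta$. Its *relaxation* asks for a real point.

**Definition 2.1.** A pattern is *exact* if the REP and its relaxation have the same answer for all integer bounds and all $(\mathbf w,\beta)$. For a set $O$ of rows, it is *$O$-exact* if this holds for all instances in which the rows of $O$ have only upper bounds.

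For an exact pattern, each confined box has a single Farkas certificate. This remains true if some features are continuous, since the mixed problem lies between the REP and its relaxation.

The theorem of Lawless et al. uses the *implication graph*, which joins two features if a linkage acts on them. It asserts that the relaxation is correct under these assumptions:

- **A.1** The $K$-hot constraints act on disjoint sets of features.
- **A.2** Each component of the implication graph has at most one feature that belongs to a $K$-hot constraint.
- **A.3** The implication graph is a forest.

**Pitfalls of Mixing Layers.** That statement needs a proviso. Take two binary features, the box $x_1=0$, the classifier $z_1\ge\frac12$, and the linkages
$$a_1\le x_2,\qquad a_1\le a_2 .$$
The implication graph is one edge, so A.1–A.3 hold. Since $2z_1=2a_1\le z_2\le1$, the box is confined. Yet $a_1=x_2=a_2=\frac12$ satisfies the relaxation.

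The published proof treats constraints on $x$ or $a$ as column submatrices of constraints on $x+a$. This reduction fails when a feature occurs in different layers in different rows. The theorem is correct if linkages are aligned, or if no pair of features has two linkages. Both versions follow from Corollary 3.3.

## 3 Verification via Cycle Parity

**Characterizing Patterns with Graphs.** The *constraint graph* is the bipartite graph with a node for each row, a node for each feature, and an edge for each term. Cycles are simple and may have chords.

**Definition 3.1.** A cycle has a *reversal*

- at a row, if its two terms in that row have the same sign;
- at a feature $j$, if its two terms there use the variables $x_j$ and $a_j$.

A cycle is *even* or *odd* according to its number of reversals. A pattern is *even* if all its cycles are even.

**Key Result.** Assumptions A.1–A.3 continue to hold when terms are deleted. Among all sufficient conditions on the pattern with this property, evenness is the weakest.

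**Theorem 3.2.** *For any pattern of the form (1), the following are equivalent:*

1. *The pattern is even.*
2. *The pattern is exact, and so is every pattern obtained from it by deleting terms.*

*In this case $P$ is integral for all integer bounds. If every row that lies on a cycle has two terms, then the pattern is exact if and only if it is even. Evenness can be tested in linear time.*

The proof is in Appendix A. The next corollary compares the condition with the earlier assumptions.

**Corollary 3.3.**

1. *A cycle of aligned linkages is odd if and only if it changes layer an odd number of times. Such an odd cycle uses all three layers.*
2. *Under A.1 and A.2, only linkages lie on cycles, so evenness is necessary and sufficient for exactness.*
3. *Under A.1–A.3, the pattern is even if linkages are aligned, or if no pair of features has two linkages.*

*Proof.* Let $n_{xa},n_{az},n_{zx}$ count the changes between each pair of layers. A layer is entered as often as it is left, so these three counts and their sum have the same parity. The number of reversals is $n_{xa}$. This proves part 1.

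Suppose that a cycle contains a $K$-hot row, and follow it to the next $K$-hot row, possibly the same one. It passes either a single feature, contrary to A.1, or a path of linkages between two distinct $K$-hot features, contrary to A.2. With Theorem 3.2, this proves part 2.

Under A.3, any remaining cycle consists of two linkages on one pair of features. If they are aligned, it has zero or two reversals. ∎

Many even patterns violate the earlier assumptions:

| Pattern | May violate | Why it is even |
|---|---|---|
| Any network of aligned linkages in two layers | A.3 | Corollary 3.3 |
| Row and column sums of a table of features, in one layer | A.1 | Cycles alternate between the two kinds of sums |
| $K$-hot constraints joined in a tree by linkages | A.2 | There are no cycles |
| Rows in one layer that form a forest, each repeated in a second layer | A.1, A.2 | Each cycle has two copies of one row and two features, so reversals come in pairs |

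### 3.1 Handling One-Sided Constraints

Evenness ignores the direction of the inequalities, as do A.1–A.3. Direction matters because the classifier sees only $\mathbf z$. Moving value between $x_j$ and $a_j$ can remove a fractional solution without changing its score. The following structure is what prevents this.

**Definition 3.4.** Let $O$ be the set of one-sided rows. A *trap* is a set $I$ of rows and a set $F$ of variables such that:

- **T.1** Each feature has one or three variables in $F$, and each row of $I$ has an even number of terms outside $F$.
- **T.2** The terms of $I$ outside $F$ contain an odd cycle.
- **T.3** Some combination $\sum_{i\in I}y_ir_i$, with $y_i>0$ for all $i\in I\cap O$, lies in the span of $F\cup\{z_1,\dots,z_d\}$.

**Theorem 3.5.** *Suppose that every row on an odd cycle is an aligned linkage. Then the pattern is $O$-exact if and only if it has no trap. If it has a trap, the relaxation fails on an instance with binary features. Deciding $O$-exactness is coNP-complete for patterns of one-sided aligned linkages.*

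The proof is in Appendix B. The hypothesis holds for every even pattern. For aligned linkages it also follows from A.1 and A.2, with no restriction on cycles.

For example, consider the odd cycle
$$x_1\le x_2,\qquad a_3\le a_2,\qquad z_1\le z_3 .$$
Its rows sum to $2z_1-z_2-a_1-x_3$, so it forms a trap with $F=\{a_1,z_2,x_3\}$.

Now reverse the middle constraint to $a_2\le a_3$. Condition T.2 forces $x_2,a_2\notin F$. These variables have opposite signs in any positive combination of the rows, so T.3 fails. The relaxation is therefore correct for every box and classifier. However, the polytope has a half-integral vertex when $a_1=x_3=0$ and $z_2=1$, so its matrix is not totally unimodular.

### 3.2 Handling General Constraints

When the relaxation fails, one may try continuous restrictions or auxiliary variables. We show that these remedies cannot scale in general. In this subsection, rows may be arbitrary integer linear forms, such as linkages with non-unit scale factors.

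To *glue* two patterns on disjoint features, either identify a feature of one with a feature of the other, or replace a row of each by their sum. For a set $\mathcal L$ of patterns, let $\langle\mathcal L\rangle$ be the class obtained by repeatedly gluing copies of members of $\mathcal L$ and patterns consisting of a single term.

A *linear verifier* for $P$ is a finite family of polyhedra $Q_c$, of any dimension, with affine maps $\pi_c$ to $\mathbb R^d$. We require that, for every $(\mathbf w,\beta)$, the REP is feasible exactly when some $\pi_c(Q_c)$ contains a point with $\mathbf w^\top\mathbf z\ge\beta$. The *size* is $\sum_c(n_c+1)$, where $Q_c$ has $n_c$ inequalities. The continuous restrictions of Lawless et al. form such a family.

**Theorem 3.6.** *Let $\mathcal L$ be any set of patterns.*

1. *If every member of $\mathcal L$ is exact, then every member of $\langle\mathcal L\rangle$ is exact.*
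2. *Otherwise the REP over $\langle\mathcal L\rangle$, with data encoded in binary, is NP-complete. Moreover, for infinitely many $d$ there is an instance with $d$ features whose linear verifiers all have size $2^{\Omega(d^{1/4})}$.*

The size bound is unconditional, and its constant depends on $\mathcal L$. The proof is in Appendix C.

## 4 Demonstration

**Setup.** We apply the criteria to two action sets of Lawless et al. that fall outside A.1–A.3. We impose each encoding on both $\mathbf x$ and $\mathbf z$.

**Results.** The Pennsylvania sentencing instrument has three one-hot groups. It also requires that a person with no prior convictions has no prior conviction of any type $k$, which reads $v_{\mathrm{none}}+v_k\le1$. These rows overlap, but in one layer they form a forest. The pattern is therefore even, and one certificate suffices for every box and linear score.

The `heloc` action set has two thermometer chains $b_i$ and $t_i$ joined by linkages, which we read as $a_{b_i}\le a_{t_i}$. This part of the pattern contains the cycle
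$$x_{t_2}\le x_{t_1},\quad a_{b_1}\le a_{t_1},\quad z_{b_2}\le z_{b_1},\quad z_{b_3}\le z_{b_2},\quad a_{b_3}\le a_{t_3},\quad z_{t_3}\le z_{t_2}.$$
Its only reversal is at $t_1$. It is a trap with unit multipliers, where $F$ consists of $z_{t_1},a_{t_2},x_{t_3},x_{b_1},x_{b_2},x_{b_3}$ and all variables of the other features. Any guarantee for these constraints must therefore use their particular bounds or classifier. This does not imply that a reported result is wrong.

## 5 Concluding Remarks

Cycle parity replaces the three known assumptions for single-certificate verification with one condition that can be checked in linear time. Traps refine it when the direction of the constraints is known. The results have three limitations:

- The converses quantify over all integer bounds. A particular instance of an inexact pattern may still have a correct relaxation.
- Theorem 3.5 does not cover odd cycles through $K$-hot rows or unaligned linkages.
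- Theorem 3.6 uses features with large ranges and does not exclude pseudo-polynomial methods.

## References

- D. Avis and H. R. Tiwary. On the extension complexity of combinatorial polytopes. *ICALP*, 2013.
- J. Bader, R. Hildebrand, R. Weismantel and R. Zenklusen. Mixed integer reformulations of integer programs and the affine TU-dimension of a matrix. *Math. Program.*, 2018.
- E. Balas. Disjunctive programming: properties of the convex hull of feasible points. *Discrete Appl. Math.*, 1998.
- L. Chen, H. Chen and G. Zhang. Block-structured integer programming: can we parameterize without the largest coefficient? arXiv:2011.02826, 2020.
- F. G. Commoner. A sufficient condition for a matrix to be totally unimodular. *Networks*, 1973.
- M. Conforti and M. R. Rao. Structural properties and recognition of restricted and strongly unimodular matrices. *Math. Program.*, 1987.
- H. Fu, Y. Ma and S. Wang. Represented tensor products of binary matroids. arXiv:2609.29227, 2026.
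- H. N. Gabow, S. N. Maheshwari and L. J. Osterweil. On two problems in the generation of program test paths. *IEEE Trans. Softw. Eng.*, 1976.
- R. Ganian and S. Ordyniak. The complexity landscape of decompositional parameters for ILP. *Artif. Intell.*, 2018.
- B. M. P. Jansen and S. Kratsch. A structural approach to kernels for ILPs: treewidth and total unimodularity. *ESA*, 2015.
- V. Kaibel and S. Weltge. A short proof that the extension complexity of the correlation polytope grows exponentially. *Discrete Comput. Geom.*, 2015.
- A. Kothari, B. Kulynych, T.-W. Weng and B. Ustun. Prediction without preclusion: recourse verification with reachable sets. *ICLR*, 2024.
- C. Lawless, T.-W. Weng, B. Ustun and M. Udell. Understanding fixed predictions via confined regions. *ICML*, 2025. arXiv:2502.16380.
- S. Pokutta and M. Van Vyve. A note on the extension complexity of the knapsack polytope. *Oper. Res. Lett.*, 2013.
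- A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
- B. Ustun, A. Spangher and Y. Liu. Actionable recourse in linear classification. *FAT\**, 2019.
- M. Yannakakis. On a class of totally unimodular matrices. *Math. Oper. Res.*, 1985.

## Appendix A. Proof of Theorem 3.2

Like Lawless et al., we use a bicoloring criterion for total unimodularity. We first choose one direction of movement for each feature. This reduces the problem to a scalar matrix and preserves the parity of cycles.

### A.1 Preliminary Lemmas

Let $M$ be the matrix that lists the rows of the pattern and all $3d$ variables as forms in $(\mathbf x,\mathbf a)$. We use two classical facts (Schrijver, 1986, Chapter 19):

- A totally unimodular system with integer bounds defines an integral polyhedron (Hoffman and Kruskal).
- A matrix is totally unimodular if and only if every set of columns has a signed sum with entries in $\{0,\pm1\}$ (Ghouila-Houri).

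**Lemma A.1.** *For any pattern of integer linear forms, the following are equivalent:*

- *(a) The pattern is exact.*
- *(b) $M$ is totally unimodular.*
- *(c) Every $\rho\in\mathbb Z^{2d}$ is congruent modulo 2 to an integer vector $g$ such that $Mg$ has entries in $\{0,\pm1\}$.*

*Proof.* Since $M$ contains the identity, (c) restates Ghouila-Houri's criterion. Under (b), a nonempty $P$ has an integer vertex that maximizes $\mathbf w^\top\mathbf z$, which gives (a).

If (b) fails, take a square submatrix $N$ with $|\det N|\ge2$ and an integer vector $b$ for which $N^{-1}b$ is not integer. Fix the rows of $N$ to $b$, fix the coordinates outside its columns to zero, and make all other bounds loose. Then $P$ is a single fractional point, and (a) fails with $\mathbf w=0$ and $\beta=0$. ∎

**Lemma A.2** (Commoner, 1973). *Let $N$ be a $\{0,\pm1\}$-matrix. Suppose that the entries along each cycle of its bipartite graph sum to a multiple of 4. Then $N\sigma$ has entries in $\{0,\pm1\}$ for some sign vector $\sigma$.*

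*Proof.* Pair the nonzero entries of each row, leaving at most one unpaired. View each pair as an edge between two columns, and call it negative if its entries are equal.

A cycle of this multigraph gives a closed trail in the bipartite graph. The trail splits into cycles, so its entries sum to a multiple of 4. Negative edges contribute $\pm2$ and the other edges contribute zero. Hence every cycle of the multigraph has an even number of negative edges.

We can therefore choose $\sigma$ to change sign exactly across the negative edges. Every pair then cancels in $N\sigma$. ∎

Suppose that $F$ contains one or three variables of each feature. Define the point $p^F$ by
$$(x_j,a_j,z_j)=(0,\tfrac12,\tfrac12),\quad(\tfrac12,0,\tfrac12),\quad(\tfrac12,\tfrac12,1),\quad(0,0,0)$$
when $F$ contains only $x_j$, only $a_j$, only $z_j$, or all three, respectively. At $p^F$, the variables in $F$ are integers and all others equal $\frac12$.

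**Lemma A.3.** *Let $C$ be an odd cycle whose rows each have exactly two terms, both outside $F$. No integer point agrees with $p^F$ on $F$ and on the rows of $C$.*

*Proof.* Suppose that $p$ does, and put $\delta=p-p^F$. Every variable used by $C$ is nonzero at $\delta$. Follow these values around $C$.

At a row, the two terms sum to zero, so the value is negated if their signs agree and is preserved otherwise. At a feature where the variable changes, the third variable is zero. The value is then negated between $x_j$ and $a_j$, and is preserved in the other cases. A nonzero value is thus negated an odd number of times and returns to itself, a contradiction. ∎

### A.2 The Characterization

**(⇒) Even patterns are exact.** We verify Lemma A.1(c). Given $\rho$, choose $g^0\equiv\rho\pmod 2$ so that on each feature $(x_j,a_j,z_j)$ is one of
$$(0,0,0),\qquad(1,0,1),\qquad(0,1,1),\qquad(1,-1,0). \tag{2}$$
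Two nonzero variables of a feature have opposite values exactly when they are $x_j$ and $a_j$.

Let $N_{ij}$ be the value at $g^0$ of the term of row $i$ on feature $j$, or zero if there is no such term. A cycle in the graph of $N$ is a cycle of the constraint graph. At each of its rows, let $j,j'$ be the adjacent features and $s,s'$ the signs of the two terms. At each of its features, let $v,v'$ be the variables used. Then
$$\prod_{\text{rows}}(-N_{ij}N_{ij'})=\prod_{\text{rows}}(-ss')\prod_{\text{features}}v(g^0)\,v'(g^0)=(-1)^{\#\text{reversals}}=1 .$$
So an even number of rows have two equal entries on the cycle, and its entries sum to a multiple of 4.

Take $\sigma$ from Lemma A.2, and obtain $g$ by multiplying feature $j$ of $g^0$ by $\sigma_j$. Then $g\equiv\rho\pmod2$, every variable is $0$ or $\pm1$ at $g$, and $r_i(g)=(N\sigma)_i\in\{0,\pm1\}$. Hence $M$ is totally unimodular, $P$ is integral, and the pattern is exact. Deleting terms preserves evenness, so the same holds after any deletion.

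**(⇐) Odd cycles give failures.** Let $C$ be an odd cycle, and delete all other terms from its rows. No deletion is needed if these rows have two terms. For each feature on $C$, put into $F$ one variable that $C$ does not use. Put all variables of the other features into $F$.

Fix $F$ and the rows of $C$ to their values at $p^F$, which are integers, and make the other bounds loose. With $\mathbf w=0$ and $\beta=0$, the relaxation is feasible. By Lemma A.3, the REP is not. ∎

### A.3 Testing Evenness

Yannakakis (1985) tests the hypothesis of Lemma A.2 in linear time. To use his test, we *split* each feature $j$. We replace it by three features with single variables $\xi,\alpha,\zeta$, which take over the terms in $x_j,a_j,z_j$, and we add the row $\xi+\alpha-\zeta$.

Splitting can create odd cycles. For example, the pattern $x_1-x_2,\ a_1-a_2,\ x_2-x_3,\ z_2-z_3$ is even, but both its split matrix and $M$ violate the hypothesis of Lemma A.2. This happens only at cut nodes.

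**Lemma A.4.** *Let $G$ be a constraint graph, and let $j$ be a feature with $G-j$ connected. Then $G$ is even if and only if the graph $G'$ obtained by splitting $j$ is even.*

*Proof.* The four new nodes form a star. Cycles of $G$ correspond to the cycles of $G'$ that meet the star in at most one path, possibly a single node. The correspondence preserves the number of reversals.

It remains to assume that $G$ is even and to consider a cycle $C$ of $G'$ that meets the star in several disjoint paths. Each part of $C$ outside the star becomes a cycle of $G$ that uses two different layers at $j$. These cycles share only $j$.

If $C$ contains just two leaves of the star, we get two cycles that use the same pair of layers at $j$. Together they have zero or two more reversals than $C$. Hence $C$ is even.

If $C$ contains all three leaves, two of the cycles, $C_1$ and $C_2$, use layers $\{\lambda,\mu\}$ and $\{\lambda,\nu\}$ at $j$, with $\lambda,\mu,\nu$ distinct. We show that this is impossible. Take a shortest path in $G-j$ from $C_1-j$ to $C_2-j$, and let $n\in C_1$ be its first node. Extend it to $j$ along either side of $C_2$. Together with $C_1$, each choice gives three internally disjoint paths from $n$ to $j$.

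Sum the reversals over the three cycles formed by these paths. The sum is even, and each interior node contributes an even number. So the contributions of $n$ and $j$ have the same parity. The contribution of $n$ is the same for both choices. The contribution of $j$ is zero or two for the layers $(\lambda,\mu,\lambda)$, and is one for $(\lambda,\mu,\nu)$. This is a contradiction. ∎

Every cycle lies in a 2-connected block, and the blocks can be found in linear time. Treat each block as a separate pattern and split its features one at a time. Lemma A.4 applies at each step, since replacing a node by a star preserves connectivity.

At the end, reversals occur only at rows, so evenness is exactly the hypothesis of Lemma A.2. The resulting matrices have linear total size, and Yannakakis's test completes the proof of Theorem 3.2. ∎

## Appendix B. Proof of Theorem 3.5

The main step shows that a minimal failure of the relaxation is half-integral. By the hypothesis and Corollary 3.3, every odd cycle contains a linkage in layer $z$.

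### B.1 The Characterization

**A trap gives a failure.** Fix the variables of $F$ to their values at $p^F$, and bound the other variables by $[0,1]$. For $i\in I$, set $U_i=r_i(p^F)$, which is an integer by T.1. Set $L_i=U_i$ for $i\in I\setminus O$. Give all other rows redundant bounds.

By T.3, we can write $\sum_{i\in I}y_ir_i=\mathbf w^\top\mathbf z+\phi$ with $\phi$ in the span of $F$. Let $\beta$ be the value of $\mathbf w^\top\mathbf z$ at $p^F$. Then $p^F$ satisfies the relaxation.

Any feasible $p$ satisfies $\sum_{i\in I}y_i(r_i(p)-U_i)\ge0$. The rows of $I\setminus O$ are tight by construction. The other rows of $I$ have $y_i>0$ and $r_i(p)\le U_i$, so they are tight as well. By T.2 and Lemma A.3, $p$ is not integer.

**A failure gives a trap.** Call a pair $(I,F)$ *defective* if it satisfies T.3 and has a *witness*. A witness is a point $p$ at which all forms in $I\cup F$ are integers, and with which no integer point agrees on these forms.

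*Step 1: A defective pair exists.* Take an instance whose relaxation is feasible and whose REP is not. The projection of $P$ to $\mathbf z$ has a vertex $\mathbf z^*$ with $\mathbf w^\top\mathbf z^*\ge\beta$.

Suppose that $\mathbf z^*$ is integer. Fix $\mathbf z=\mathbf z^*$ and move all $z$-terms into the bounds. The remaining pattern is even, so Theorem 3.2 gives an integer solution of the REP, a contradiction. Hence $\mathbf z^*$ is not integer.

Choose an objective $\mathbf c^\top\mathbf z$ whose unique maximizer on the projection is $\mathbf z^*$. Let $I$ and $F$ be the rows and variables that have a bound tight on the whole optimal face of $P$. By strict complementary slackness (Schrijver, 1986, Section 7.9), some optimal dual solution is positive on exactly these bounds. This gives T.3. The same bounds, read as equations, define the affine hull of the face, on which $\mathbf z=\mathbf z^*$. So any point of the face is a witness.

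*Step 2: Choose a minimal pair.* Take a defective pair with $|I|$ minimum. Consider the affine space of points that agree with its witness on $I\cup F$. If some variable is not constant on this space, fix it to an integer and add it to $F$. The pair remains defective and the dimension drops.

We may thus assume that the space is a single non-integer point $p$. We may also assume that $F$ consists of all variables that are integers at $p$.

Delete the terms in $F$ from the rows of $I$. These shortened rows are integers at $p$, and together with $F$ they still determine $p$. They therefore form an inexact pattern, and Theorem 3.2 gives T.2. In particular, $I$ contains a linkage $e=z_j-z_k$.

*Step 3: The point $p$ is half-integral.* Since $e$ is a form in $\mathbf z$, the pair $(I\setminus\{e\},F')$ satisfies T.3 for every $F'\supseteq F$. By minimality, no such pair has a witness.

The points that agree with $p$ on $(I\setminus\{e\})\cup F$ therefore include an integer point $p^0$. Only one equation was removed, so these points form a line $p^0+\mathbb Rg$ with $e(g)\ne0$. Choose $g$ to have coprime integer entries.

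Suppose that some variable $v$ has $|v(g)|\ge2$. Then $p^0+g/v(g)$ is not integer, and it is the only point of the line with $v=v(p^0)+1$. It is a witness for $(I\setminus\{e\},F\cup\{v\})$, a contradiction. So $|v(g)|\le1$ for every variable, and $|e(g)|\in\{1,2\}$.

Write $p=p^0+tg$. The number $t\,e(g)=e(p)-e(p^0)$ is an integer, so $2t$ is an integer and $p$ is half-integral.

Every variable outside $F$ now has fractional part $\frac12$ at $p$. The identities $x_j+a_j=z_j$ and the integrality of the rows of $I$ give T.1. Hence $(I,F)$ is a trap. ∎

### B.2 Complexity

A proposed trap can be checked in polynomial time, since T.3 is a linear feasibility problem. So $O$-exactness is in coNP. For hardness we reduce satisfiability to the existence of a trap, adapting the forbidden-pairs construction of Gabow et al. (1976).

Take a formula with $m\ge1$ clauses, none of which contains two complementary literals. Build a pattern of one-sided aligned linkages as follows.

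1. Create features $n_0,\dots,n_m$. For each literal in clause $l$, create a *track*, which is a path of linkages from $n_{l-1}$ to $n_l$.
2. For each pair of complementary occurrences, let their two tracks share one new feature, called a *crossing*. The interior of a track alternates between private features and crossings, starting and ending with a private feature.
3. Put the first and last linkage of each track in layer $z$, in either direction. Put its other linkages in layer $x$ if the literal is positive, and in layer $a$ if it is negative. At a crossing $k$, orient them as $x_j\le x_k$ and $a_k\le a_j$.
4. Add a feature $*$ with $x_{n_0}\le x_*$ and $a_{n_m}\le a_*$.

Reversals can occur only at crossings and at $*$.

Suppose that the formula is satisfiable, and choose one true literal in each clause. The chosen tracks share no crossing, so together with $*$ they form a cycle with one reversal. Let $I$ be its rows. Let $F$ consist of $z_*$, one unused variable among $x_j,a_j$ for each other feature on the cycle, and all variables of features off the cycle.

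Conditions T.1 and T.2 hold. In the sum of the rows of $I$, feature $*$ contributes $-z_*$. All variables of the other features lie in the span of $F\cup\{z_1,\dots,z_d\}$. So T.3 holds and we have a trap.

Conversely, take a trap and its odd cycle. Suppose that the cycle has a reversal at a crossing $k$, so that $x_k,a_k\notin F$. Evaluate the combination in T.3 at the point with $(x_k,a_k)=(1,-1)$ and all other coordinates zero. The result must be zero. However, each row at $k$ has value $-1$, all other rows vanish, and the multipliers are positive. This is a contradiction.

The cycle therefore never switches tracks at a crossing. Being odd, it passes through $*$. Its remainder is a simple path from $n_0$ to $n_m$ that uses one whole track for each clause. No two of these tracks share a crossing, so their literals are consistent and satisfy the formula. ∎

## Appendix C. Proof of Theorem 3.6

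**Gluing preserves exactness.** A single term is exact by Theorem 3.2. For a gluing of two exact patterns we verify Lemma A.1(c). Given $\rho$, take vectors $g^1,g^2$ for the two parts.

If a feature is shared, both vectors restrict on it to the same triple of (2), up to sign. Negate $g^2$ if necessary to make them agree. If two rows are added, negate $g^2$ if necessary so that their two values have a nonpositive product. The sum then lies in $\{0,\pm1\}$. In both cases the combined vector satisfies (c), which proves part 1.

**An inexact pattern performs multiplication.** Fix an inexact member of $\mathcal L$. By Lemma A.1, its matrix has a smallest square submatrix $N$ with $q=|\det N|\ge2$. By minimality and Cramer's rule, $N^{-1}$ has entries in $\{0,\pm1/q\}$.

The variable rows alone are totally unimodular, because the empty pattern is even. So some row $i$ of $N$ comes from a row $r_i$ of the pattern. Choose a coordinate $t$ with $(N^{-1})_{ti}=\varepsilon/q$, where $\varepsilon=\pm1$.

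Glue to $r_i$ the term $-\varepsilon y$, where $y$ is a variable of a new feature. Fix to zero the row $r_i-\varepsilon y$, the other rows of $N$, and the old coordinates outside the columns of $N$. The remaining coordinates then equal $\varepsilon y$ times column $i$ of $N^{-1}$. They are integers exactly when $q$ divides $y$, and $y=qt$.

Chain $h$ copies by equating the output $y$ of each with the input $t$ of the next. Bound the first input $s$ by $[0,1]$. Both values of $s$ extend to integer solutions, and the last output is $Y=q^hs$. All other bounds can be made loose using $O(h)$ bits.

**NP-completeness.** Membership in NP holds because the variables are bounded. For hardness, take a Subset Sum instance with positive integers $c_1,\dots,c_\ell$ and target $\tau$. We combine repeated multiplication, as in Ganian and Ordyniak (2018), with a selection device also used by Chen et al. (2020).

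Choose the least $h\ge1$ with $q^h\ge\max_kc_k$. For each $k$, build a chain with output $Y_k=q^hs_k$, and add a new feature $k$ with
$$0\le z_k\le c_k,\qquad 0\le Y_k-z_k\le q^h-c_k .$$
For $s_k\in\{0,1\}$, these constraints hold exactly when $z_k=c_ks_k$. Finally, add the row $\sum_{k=1}^{\ell}z_k\le\tau$ and use the classifier $\sum_{k=1}^{\ell}z_k\ge\tau$.

Each new row joins previously separate pieces, so the pattern belongs to $\langle\mathcal L\rangle$. It has $O(\ell h)$ features, and its REP is feasible exactly when some subset sums to $\tau$.

**Size of linear verifiers.** Let $\mathrm{xc}(K)$ be the least number of inequalities in a polyhedron that has $K$ as an affine image. It does not increase on taking faces or affine images. We use two results:

- For finitely many polytopes, $\mathrm{xc}(\mathrm{conv}\bigcup_cK_c)\le\sum_c(\mathrm{xc}(K_c)+1)$ (Balas, 1998).
- The polytope $\mathrm{CORR}(n)=\mathrm{conv}\{bb^\top:b\in\{0,1\}^n\}$ has $\mathrm{xc}\ge1.5^n$ (Kaibel and Weltge, 2015).

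Let $K$ be the convex hull of the vectors $\mathbf z$ of the integer points of $P$. For any linear verifier, $\bigcup_c\pi_c(Q_c)$ meets the same closed half-spaces as $K$. Its members are therefore polytopes, and its convex hull is $K$. So the verifier has size at least $\mathrm{xc}(K)$.

We embed $\mathrm{CORR}(n)$ in a Subset Sum instance, in the spirit of Avis and Tiwary (2013) and Pokutta and Van Vyve (2013). For $n\ge2$, consider the equations in binary unknowns
$$b_i+b_j+2\mu_{ij}+\nu_{ij}=3\qquad(1\le i<j\le n).$$
Every $b\in\{0,1\}^n$ extends to exactly one solution, and in it $\mu_{ij}=1-b_ib_j$. Each left side lies between 0 and 5. Weighting the equations by distinct powers of 6 and adding them therefore gives one equivalent equation $\sum_kc_ks_k=\tau$. It has $O(n^2)$ positive coefficients of $O(n^2)$ bits.

Apply the construction above, which gives $d=O(n^4)$. The face $\sum_kz_k=\tau$ of $K$ maps affinely onto $\mathrm{CORR}(n)$, through $s_k=z_k/c_k$. Hence
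$$\mathrm{xc}(K)\ge1.5^n=2^{\Omega(d^{1/4})}.\qquad∎$$
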